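# Limits of High-Error Voting Decoders for Lifted Parity-Check Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holzbaur and Polyanskii decode the lifted single parity-check code on $\mathbb F_Q^m$, for fixed $Q$, from random errors of rate $\frac{q-1}{q}-\varepsilon$. Their majority vote recovers a symbol with error probability $\delta$ from $O(\varepsilon^{-(2Q-2)}\log\frac1\delta)$ received symbols. We study how far the exponent can be lowered by decoders that add up arbitrary real-valued votes, each depending on at most $D$ symbols. If $1\le j\le Q-2$ and $D=o(\log^j\frac1\varepsilon)$, such a decoder must read $\varepsilon^{-2(Q-1-j)+o(1)}$ symbols to have error probability below $\exp(-CD)$ on every codeword, where $C=C(q)$. For prime $Q$, each of these exponents is approached already with $D=O(\log^{j-1}\frac1\varepsilon)$. For other $Q$, the first and last exponents are optimal, and all are optimal within a factor of three. The lower bound rests on a new count of the connected dependencies of polylogarithmic size in Reed-Muller codes.

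## I. Introduction

Majority logic is the classical way of decoding Reed-Muller (RM) codes: many parity checks pass through a position, and each one proposes a value for it [1, Ch. 13]. The lifted codes of Guo, Kopparty and Sudan [2] are defined by such checks. The lift of the single parity-check (SPC) code, for example, consists of all functions $\mathbb F_Q^m\to\mathbb F_q$ that sum to zero on every line. Holzbaur and Polyanskii [3] showed that a vote over lines still succeeds when a received symbol is correct with probability only $\frac1q+\varepsilon$. A line gives a vote of bias about $\varepsilon^{Q-1}$, which leads to their cost of $\varepsilon^{-(2Q-2)}$. Channel capacity suggests a cost near $\varepsilon^{-2}$, so it is natural to ask how much can be gained from longer, overlapping, weighted or nonlinear votes.

We answer this question for prime $Q$, and up to a factor of three in the exponent for all $Q\ge3$. Suppose that a vote may depend on $\log^b\frac1\varepsilon$ symbols, where $0<b<Q-2$ is not an integer, and that the error probability must be at most $\exp(-\log^Q\frac1\varepsilon)$. At this reliability, the decoder of [3] reads $\varepsilon^{-(2Q-2)+o(1)}$ symbols. For prime $Q$, we prove that the optimum is
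$$\varepsilon^{-2(Q-2-\lfloor b\rfloor)+o(1)}.$$
Thus the exponent descends in steps $2Q-4,\,2Q-6,\,\dots,\,2$, and each step costs one more logarithmic factor in the length of the votes. Section III contains the main combinatorial result, a bound on the number of connected sets of positions in an RM code. In Section IV, we deduce the lower bound for every $Q\geq 3$, every $m$ and every choice of positions to read. Section V gives the decoders.

For binary RM codes of fixed order $r$, up to logarithmic factors, majority decoding works at length $\varepsilon^{-2^{r+1}}$ [4], recursive decoding at length $\varepsilon^{-2^r}$ [5], and maximum-likelihood decoding at length $\varepsilon^{-2}$ [6]. Our first and last steps are the counterparts of the latter two results. We are not aware of an earlier determination of the trade-off between them, for either RM or lifted codes. Decoding of lifted codes from adversarial errors is treated in [3], [7].

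The closest predecessors of our count are the Kneser theorem for products of codes of Mirandola and Zémor [8], the splitting theorem of Lovitz and Petrov [9], and the bound of Li and Liu on Veronese circuits [10]. They limit the affine dimension of a minimal dependency in terms of its size. This yields the case $j=1$ of Theorem 1, but becomes vacuous once the size exceeds a constant multiple of $m$. The other extreme, $j=d$, follows from the generalized Hamming weights of RM codes [11]. The cases in between require the new argument of Section III. To pass from counting to decoding, we adapt the cumulant method of Schramm and Wein [12] and Sohn and Wein [13], and the use of hypercontractivity against threshold rules in [14].

Our lower bound is unconditional, but it concerns voting decoders only. It is not a running-time bound for arbitrary algorithms, which can outperform low-degree polynomials on some problems [15], [16].

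## II. Preliminaries

Fix a power $Q\ge3$ of a prime $p$ and a subfield $\mathbb F_q\subseteq\mathbb F_Q$. Write $[s]=\{1,\dots,s\}$, $n=Q^m$ and $\ell=\log\frac1\varepsilon$. Implied constants may depend on all fixed parameters, but not on $m$ or $\varepsilon$. The lifted SPC code is
$$\mathcal L=\Big\{f:\mathbb F_Q^m\to\mathbb F_q\ :\ \sum_{t\in\mathbb F_Q}f(x+ty)=0\ \text{ for all }x,y\Big\}.$$
It contains the trace to $\mathbb F_q$ of every polynomial of degree at most $Q-2$. For a vector $v$ over $\mathbb F_q$ indexed by positions, $|v|$ is its weight and $\langle v,f\rangle=\sum_xv_xf(x)$.

The received word $g$ is the output, on input $f$, of the $q$-ary symmetric channel with error probability $\frac{q-1}q-\varepsilon$, where $\varepsilon\le\frac14$. Put $\rho=\frac{q\varepsilon}{q-1}$. We realize the channel by independent bits $b_x$ of mean $\rho$ and independent uniform $\xi_x\in\mathbb F_q$. If $b_x=1$ then $g(x)=f(x)$, and otherwise $g(x)=\xi_x$.

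**Definition 1.** A function of $g$ has *degree* at most $D$ if it is a sum of functions, called votes, that depend on at most $D$ symbols each. A *voting decoder* of degree $D$ for a position $a$ consists of a set $X$ of positions that it reads and real functions $P_\beta$, $\beta\in\mathbb F_q$, of $g|_X$ of degree at most $D$. It succeeds if $P_{f(a)}(g)>P_\beta(g)$ for all $\beta\ne f(a)$. Its *error probability* is the maximum over $f\in\mathcal L$ of the probability that it does not succeed.

The number of votes and their weights are unrestricted. The decoder of [3] has degree $Q-1$.

For fixed $f$, the symbols of $g$ are independent and take each value with probability at least $\frac1{2q}$. A function $P$ of $g$ has an orthogonal decomposition $\sum_SP_S$, where $P_S$ depends only on $g|_S$ and has mean zero in each of these symbols. Put $P^{=w}=\sum_{|S|=w}P_S$ and $T_\theta P=\sum_w\theta^wP^{=w}$. For $0\le\theta\le1$, the operator $T_\theta$ is an $L^1$-contraction. The general hypercontractivity theorem [17, Ch. 10] gives
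$$\|P\|_r\le\|T_{\sqrt{2qr}}\,P\|_2\qquad(r>2).\tag{1}$$
Taking $r=4$ and using $\|P\|_2^3\le\|P\|_1\|P\|_4^2$, we obtain
$$\|P\|_2\le(8q)^D\|P\|_1\quad\text{if $P$ has degree at most $D$.}\tag{2}$$

**Definition 2.** For $x\in\mathbb F_Q^m$ let $\bar x=(1,x)$. For a tuple of points $\mathbf x=(x_1,\dots,x_s)$, with repetitions allowed, let $\langle\mathbf x\rangle_d$ be the span of the tensors $\bar x_i^{\otimes d}$, and let $r_d(\mathbf x)$ be its dimension. Denote subtuples by $\mathbf x_I$. The tuple is *$d$-independent* if $r_d(\mathbf x)=s$. It is *$d$-connected* if $\langle\mathbf x_I\rangle_d\cap\langle\mathbf x_{[s]\setminus I}\rangle_d\ne0$ whenever $\emptyset\ne I\subsetneq[s]$.

The tensors $\bar x^{\otimes d}$ are the columns of a matrix whose rows span the RM code of order $d$. Every tuple splits into $d$-connected *components*, whose spans form a direct sum.

**Lemma 1** (special case of [9, Theorem 4])**.** *If $\mathbf x$ is $d$-connected, then $r_d(\mathbf x)-1\ge d\,(r_1(\mathbf x)-1)$.*

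## III. Counting Connected Tuples

In this section we show that a $d$-connected tuple of $o(m^j)$ points has, in effect, at most one free point in every $d+1-j$. The idea is to project the tuple to a small fraction of the coordinates. Given the projection, a dependency of degree $d$ imposes linear equations on each original coordinate. If these equations have high rank, they leave few choices. If they have low rank, the projection has many dependencies of degree $d-1$, and induction applies.

**Definition 3.** Let $U$ be a subspace of $(\mathbb F_Q^{m+1})^{\otimes d}$. A nonempty tuple $\mathbf x$ is a *$U$-ear* if it is $d$-independent and $\sum_ic_i\bar x_i^{\otimes d}\in U$ for some coefficients $c_i$ that are all nonzero.

If $T$ is minimal with $\langle\mathbf x_T\rangle_d\cap U\ne0$, then $\mathbf x_T$ is a $U$-ear. The intersection then has dimension one, since otherwise a coefficient could be eliminated.

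For $1\le j\le d$ and $e=d+1-j$, consider the following two statements. Each asserts that for every $\eta>0$ there is $\gamma>0$ such that the bound holds for all $m$.

- $\mathsf E(d,j)$: If $\dim U\le\gamma m^j$ and $1\le s\le\gamma m^j$, there are at most $n^{(s-1)/e+\eta s}$ $U$-ears of length $s$.
- $\mathsf C(d,j)$: If $1\le w\le\gamma m^j$, at most $n^{(r-1)/e+\eta(w-1)}$ $d$-connected tuples of length $w$ have $r_d=r$ and a prescribed first point.

Decreasing $\gamma$ forces $m$ to be large, which we use without further mention.

**Lemma 2.** *$\mathsf E(d,j)$ implies $\mathsf C(d,j)$.*

*Proof.* We use an ear decomposition, as in [9]. Start with $I=\{1\}$. While $I\ne[w]$, connectivity gives a minimal $T\subseteq[w]\setminus I$ whose span meets $\langle\mathbf x_I\rangle_d$ nontrivially. Add $T$ to $I$. Each step adds an $\langle\mathbf x_I\rangle_d$-ear and raises the rank by $|T|-1$. There are at most $w^{w-1}$ sequences of sets $T$. By $\mathsf E(d,j)$ with $\eta/2$, each sequence accounts for at most $n^{(r-1)/e+\eta(w-1)/2}$ tuples. Finally, $w\le n^{\eta/2}$. ∎

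The next lemma finds, in every ear, a part for which there are few possibilities.

**Lemma 3.** *Let $d\ge2$, $1\le j\le d$ and $e=d+1-j$. Assume $\mathsf E(d-1,j')$ for all $j'\in[d-1]$. For every $\alpha\in(0,\frac12)$ there is $\gamma>0$ with the following property. If $\dim U\le\gamma m^j$ and $1\le s\le\gamma m^j$, there are lists $\mathcal W_t$ of $t$-tuples, $t\in[s]$, with*
$$|\mathcal W_t|\le n^{(t-1)/e+6\alpha t},$$
*such that every $U$-ear of length $s$ has a subtuple in one of the lists.*

*Proof.* Let $\gamma_1\le1$ be valid for all $\mathsf E(d-1,j')$ and $\mathsf C(d-1,j')$ with $\eta=\alpha$. Set
$$K=\lceil2/\alpha^2\rceil,\qquad k=\lceil m/K\rceil+1,\qquad\gamma_2=\tfrac13\alpha^2\gamma_1K^{-d},$$
and take $\gamma\le\alpha^2\gamma_2$ sufficiently small. Then $k\le\alpha^2m$, $\ m+K\le Kk\le m+2K$, and $s\le\gamma_1k^j$.

We say that an object *costs* $z$ if there are at most $Q^z$ possibilities for it, given $U$, $s$ and the data specified before it. Let $\mathbf x$ be a $U$-ear with coefficients $c_i$.

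*Step 1: projections.* We choose linear maps $\pi_1,\dots,\pi_K:\mathbb F_Q^m\to\mathbb F_Q^k$ that are jointly injective, and each of which is injective on the affine hull of any set of at most $1/\alpha$ points of $\mathbf x$. Random maps fail with probability at most
$$Q^{-K}+Ks^{1/\alpha}Q^{1/\alpha-k}\le\tfrac12.$$
There are only $Q^{ms}$ tuples, so a fixed list of $O(ms)$ choices contains a suitable one for every $\mathbf x$.

Steps 2 and 3 are carried out for each $\pi\in\{\pi_1,\dots,\pi_K\}$. Write
$$u_i=\pi(x_i),\qquad y_i=\bar u_i^{\otimes(d-1)}\in Y:=(\mathbb F_Q^{k+1})^{\otimes(d-1)},\qquad Y_I=\langle\mathbf u_I\rangle_{d-1}.$$
Projecting the first $d-1$ tensor factors maps $U$ to a subspace $U'$ of $Y\otimes\mathbb F_Q^{m+1}=Y^{m+1}$ that contains $\sum_ic_i\,y_i\otimes\bar x_i$.

*Step 2: shrinking $U'$.* We construct $I\subseteq[s]$, with complement $I^c$, such that:

- (a) $I$ is a disjoint union of successive pieces $T$, and $\mathbf u_T$ costs $k\big(\frac{|T|-1}e+\alpha|T|\big)$ given the earlier pieces;
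- (b) given $\mathbf u$, the tensor $\Sigma=\sum_{i\in I^c}c_i\,y_i\otimes\bar x_i$ costs $\alpha^2ms$.

Index sets and other labels will be paid for in Step 4.

If $s>\gamma_2m^{j-1}$, which always holds for $j=1$, take $I=\emptyset$. Then (b) follows from $\dim U'\le\gamma m^j\le\alpha^2ms$.

Otherwise $j\ge2$ and $s\le\gamma_2m^{j-1}\le\gamma_1k^{j-1}$. For a set $I$, put $U_I=U'+Y_I^{m+1}$. For $0\le t\le m$, let $G_t(I)\subseteq Y$ be the space of $t$-th entries of those elements of $U_I$ whose earlier entries vanish. Then
$$\sum_t\dim G_t(I)=\dim U_I\le\gamma m^j+(m+1)s\le3\gamma_2m^j.$$
Call $t$ *light* if $\dim G_t(I)\le\gamma_1k^{j-1}$. At most $\alpha^2m$ indices are not light.

Start with $I=\emptyset$. While $G_t(I)\cap Y_{I^c}\ne0$ for some light $t$, add to $I$ a minimal $T\subseteq I^c$ with $G_t(I)\cap Y_T\ne0$. The tuple $\mathbf u_T$ is a $G_t(I)$-ear in $\mathbb F_Q^k$, and $G_t(I)$ is determined by $\pi$, $t$ and the earlier pieces. The statement $\mathsf E(d-1,j-1)$ has the same value of $e$, so it gives (a).

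When the process stops, $\Sigma$ lies in $U_I\cap Y_{I^c}^{m+1}$. This space has dimension at most $\sum_t\dim(G_t(I)\cap Y_{I^c})$. Light indices contribute zero and the others at most $s$ each, which gives (b).

*Step 3: components.* Split $\mathbf u_{I^c}$ into its $(d-1)$-connected components $\mathbf u_B$, and put $r_B=r_{d-1}(\mathbf u_B)$. Since $Y_{I^c}=\bigoplus_BY_B$, the tensor $\Sigma$ determines each $\sum_{i\in B}c_i\,y_i\otimes\bar x_i$. Regard $\mathbf x_B$ as an $m\times|B|$ matrix. Given $\mathbf u$, the $c_i$ and $\Sigma$, each of its rows lies in a known coset of
$$Z_B=\Big\{z\in\mathbb F_Q^B:\sum_{i\in B}c_iz_iy_i=0\Big\},\qquad\dim Z_B=|B|-r_B.$$
We distinguish three types of components.

(i) *$|B|\le1/\alpha$.* By Step 1, some linear map sends $\bar u_i$ to $\bar x_i$ for all $i\in B$. Hence the rows of $\mathbf x_B$ lie in the row space $C_B$ of the matrix with columns $\bar u_i$, $i\in B$. Its dimension is $h=r_1(\mathbf u_B)$.

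If $C_B\subseteq Z_B$, then $\sum_{i\in B}c_i\bar u_i^{\otimes d}=0$. The same linear map would give $\sum_{i\in B}c_i\bar x_i^{\otimes d}=0$, contrary to independence. Thus $\sigma=\dim(C_B\cap Z_B)$ is at most $\min(h-1,|B|-r_B)$, and Lemma 1 gives
$$d\sigma\le(d-1)(h-1)+|B|-r_B\le|B|-1.$$
So $\mathbf x_B$ costs $m\sigma\le m\frac{|B|-1}e$.

(ii) *$|B|>1/\alpha$ and $r_B\ge(1-\frac1e)|B|$.* Here $\mathbf x_B$ costs $m\dim Z_B\le m\big(\frac{|B|-1}e+\alpha|B|\big)$.

(iii) *$|B|>1/\alpha$ and $r_B<(1-\frac1e)|B|$.* Then $e\ge2$, so $j\le d-1$. By $\mathsf C(d-1,j)$ in $\mathbb F_Q^k$, the projected tuple $\mathbf u_B$ costs, without knowledge of any other points,
$$k\Big(1+\frac{r_B}{e-1}+\alpha|B|\Big)\le k\Big(\frac{|B|-1}e+3\alpha|B|\Big).$$

Let $J_\pi$ be the union of the components of types (i) and (ii).

*Step 4: the lists.* First specify the projections, the $c_i$, and all index sets, types, ranks and indices $t$ used above. This costs $O(s\log m)$.

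Suppose that $J=J_\pi$ has size at least $\alpha s$ for one of the projections. Specify $\mathbf u$ and $\Sigma$ for this projection, at cost $2\alpha^2ms\le2\alpha m|J|$, and then use (i) and (ii). In total, $\mathbf x_J$ costs $m\big(\frac{|J|-1}e+4\alpha|J|\big)$.

Otherwise $|J_\pi|<\alpha s$ for all $K$ projections. For each of them, specify $\mathbf u_{J_\pi}$ directly and the rest of $\mathbf u$ by (a) and (iii). The rest is nonempty, so this costs $k\big(\frac{s-1}e+4\alpha s\big)$. The projections determine $\mathbf x$, whose total cost is therefore $m\big(\frac{s-1}e+5\alpha s\big)$.

The possibilities from the two cases form the required lists. ∎

**Theorem 1.** *The statements $\mathsf E(d,j)$ and $\mathsf C(d,j)$ hold for all $1\le j\le d$.*

*Proof.* By Lemma 2, it suffices to prove $\mathsf E(d,j)$. We use induction on $d$. For $d=1$, choose $s-1$ points freely. Then $\bar x_s$ lies in a known space of dimension at most $2\gamma m$, so $\gamma=\eta/2$ works.

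For $d\ge2$, we may assume $\eta<1$. Take $\alpha=\eta/7$ and half the $\gamma$ of Lemma 3. Remove from a $U$-ear a subtuple $\mathbf x_T$ given by that lemma. What remains is empty or a $(U+\langle\mathbf x_T\rangle_d)$-ear. The sum of the length and the dimension of the subspace has not increased, so we can repeat. There are at most $s^s$ sequences of sets $T$. Hence the number of ears is at most $s^sn^{(s-1)/e+6\alpha s}\le n^{(s-1)/e+\eta s}$. ∎

**Remark 1.** The support of a minimal codeword of weight $w$ in the dual of the RM code of order $d$ is $d$-connected and has rank $w-1$. For $w=o(m^j)$, at most $n^{(w-2)/(d+1-j)+o(w)}$ such codewords therefore pass through a given position.

## IV. Lower Bound for Voting Decoders

In this section we bound the useful part of any collection of votes by a sum over connected tuples, and then apply Theorem 1.

**Theorem 2.** *Let $1\le j\le Q-2$, $e=Q-1-j$ and $0<\eta<1$. There is $\gamma>0$ such that the following holds for all sufficiently small $\varepsilon$. Let $m$ be arbitrary, $a\in\mathbb F_Q^m$ and $X\subseteq\mathbb F_Q^m$, and suppose that*
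$$|X|\le\varepsilon^{-2e+\eta},\qquad1\le D\le\gamma\ell^j.$$

1. ***Correlation:*** *If $f$ is uniform in $\mathcal L$, $P$ is a real function of $g|_X$ of degree at most $D$, and $\chi$ is a nontrivial additive character of $\mathbb F_q$, then*
$$\big|\mathbb E\big[P(g)\overline{\chi(f(a))}\big]\big|\le\varepsilon^{\eta/(4e)}\,\mathbb E|P(g)|.\tag{3}$$
2. ***Error probability:*** *Every voting decoder of degree $D$ for $a$ that reads $X$ has error probability greater than $\frac1{16}(8q)^{-2D}$.*

*Proof.* Put $d=Q-2$ and $N=\varepsilon^{-2e+\eta}$. Fix an integer $r\geq 1$ and $\alpha>0$ with
$$(2e-\eta)\big(1+\tfrac1r\big)\big(\tfrac1e+\alpha\big)\le2-\tfrac{3\eta}{4e}.$$
Let $k$ be the least integer with $Q^k>N^{1+1/r}$. Then $k=\Theta(\ell)$ and
$$\rho^2Q^{k(1/e+\alpha)}=O(\varepsilon^{3\eta/(4e)}).\tag{4}$$

*Reduction to $k$ variables.* A random linear map $\pi:\mathbb F_Q^m\to\mathbb F_Q^k$ is constant on $r+1$ given affinely independent points with probability $Q^{-kr}<N^{-(r+1)}$. We can therefore fix $\pi$ so that every fibre meets $X$ in at most $Q^r$ points. Consider the random codeword
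$$f(x)=\operatorname{Tr}_{\mathbb F_Q/\mathbb F_q}\Lambda\big(\overline{\pi(x)}^{\,\otimes d}\big),\tag{5}$$
where $\Lambda$ is a uniform linear functional. It suffices to prove (3) for this distribution. Indeed, adding an independent uniform $f'\in\mathcal L$ makes $f$ uniform in $\mathcal L$. We can then apply (3) to $P(\cdot+f')$ for each $f'$ and average.

*Cumulants.* For $u,v\in\mathbb F_q^X$, write $v\preceq u$ if $v$ is obtained from $u$ by setting some entries to zero. The numbers
$$\mu(u)=\mathbb E\,\chi(\langle u,f\rangle),\qquad\mu^*(u)=\mathbb E\,\chi(\langle u,f\rangle-f(a))$$
lie in $\{0,1\}$. Following [12], define $\kappa$ recursively by
$$\mu^*(u)=\sum_{v\preceq u}\kappa(v)\mu(u-v).\tag{6}$$
Then $\kappa(0)=0$. For $|u|=w\ge1$, induction gives
$$|\kappa(u)|\le1+\sum_{0<i<w}\binom wi i^i\le w^w.$$

We claim that $\kappa(u)=0$ unless the tuple formed by $\pi(a)$ and the points $\pi(x)$, $x\in\operatorname{supp}u$, is $d$-connected. If it is not, write $u=u'+u''$ with disjoint supports and $u''\ne0$, so that the spans belonging to $\{a\}\cup\operatorname{supp}u'$ and to $\operatorname{supp}u''$ meet trivially. By (5), the values of $f$ on these two sets are independent. Hence
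$$\mu^*(u)=\mu^*(u')\mu(u''),\qquad\mu(u-v)=\mu(u'-v)\mu(u'')\quad(v\preceq u').$$
The terms of (6) with $v\preceq u'$ thus already sum to $\mu^*(u)$. The other terms with $v\ne u$ vanish by induction on the weight. This proves the claim.

For $\gamma$ small enough, $\mathsf C(d,j)$ applies in $\mathbb F_Q^k$, with $\alpha$ in place of $\eta$, to tuples of length at most $D+1$. Summing over the rank, for $1\le w\le D$ we get
$$\#\{u:|u|=w,\ \kappa(u)\ne0\}\le(w+1)(qQ^r)^wQ^{kw(1/e+\alpha)}.\tag{7}$$

*Replacing the target by a function of the noise.* Define
$$\phi_v=\prod_{x\in\operatorname{supp}v}\frac{(1-b_x)\chi(v_x\xi_x)}{1-\rho},\qquad\Psi_w=\rho^w\sum_{|v|=w}\kappa(v)\phi_v.$$
The $\phi_v$ are orthogonal, and $\|\phi_v\|_2^2=(1-\rho)^{-|v|}\le2^{|v|}$. By (4) and (7), there is a constant $C$ with
$$\|\Psi_w\|_2\le\big(CD\varepsilon^{3\eta/(8e)}\big)^w\qquad(1\le w\le D).\tag{8}$$
Conditioning on $f$ and computing position by position gives
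$$\mathbb E\big[\chi(\langle u,g\rangle)\overline{\phi_v}\big]=\mathbf 1\{v\preceq u\}\,\rho^{|u|-|v|}\mu(u-v),$$
and likewise $\mathbb E\,\chi(\langle u,g\rangle-f(a))=\rho^{|u|}\mu^*(u)$. The function $P$ is a combination of the characters $\chi(\langle u,g\rangle)$ with $|u|\le D$. Thus (6) yields
$$\mathbb E\big[P(g)\overline{\chi(f(a))}\big]=\sum_{w=1}^D\mathbb E\big[P(g)\overline{\Psi_w}\big].\tag{9}$$

*The correlation bound.* Condition on $f$. The function $\phi_v$ is orthogonal to $P_S$ unless $S=\operatorname{supp}v$. Hence the $w$-th term of (9) is conditionally at most $\|P^{=w}\|_2\|\Psi_w\|_2$ in absolute value.

We bound $P^{=w}$ by a standard argument, see, e.g., [18]. The polynomial $\theta\mapsto\mathbb E[\operatorname{sgn}(P^{=w})\,T_\theta P]$ has degree at most $D$ and is bounded by $\|P\|_1$ on $[0,1]$. By Markov's inequality for polynomials, each differentiation multiplies this bound by at most $2D^2$. The coefficient of $\theta^w$ is $\|P^{=w}\|_1$, so (2) gives
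$$\|P^{=w}\|_2\le(8q)^w\|P^{=w}\|_1\le(16qD^2)^w\|P\|_1.$$
Averaging over $f$ and using (8), the absolute value of (9) is at most
$$\mathbb E|P(g)|\sum_{w\ge1}\big(16qCD^3\varepsilon^{3\eta/(8e)}\big)^w.$$
Since $D\le\gamma\ell^j$, this proves (3) for small $\varepsilon$.

*The error bound.* Suppose that a voting decoder has error probability $\delta\le\frac1{16}(8q)^{-2D}$. Subtracting the average score, we may assume $\sum_\beta P_\beta=0$. Put $W_\beta=P_{f(a)}-P_\beta$. For fixed $f$, this function has degree at most $D$ and is negative with probability at most $\delta$. By Cauchy-Schwarz and (2),
$$\mathbb E[W_\beta\mid f]\ge\|W_\beta\|_1-2\sqrt\delta\,\|W_\beta\|_2\ge\tfrac12\|W_\beta\|_1.$$
Now take $f$ uniform in $\mathcal L$ and let $\Gamma=\sum_\beta\mathbb E|W_\beta|$, which is positive because $\delta<1$. We have $|P_\beta|\le\max_{\beta'}|P_\beta-P_{\beta'}|\le\sum_{\beta'}|W_{\beta'}|$, and so $\mathbb E|P_\beta|\le\Gamma$. Therefore
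$$\frac\Gamma2\le\sum_\beta\mathbb E\,W_\beta=q\,\mathbb E\,P_{f(a)}=\sum_\beta\sum_{\chi\ne1}\chi(\beta)\,\mathbb E\big[P_\beta\overline{\chi(f(a))}\big]\le q^2\varepsilon^{\eta/(4e)}\Gamma,$$
a contradiction for small $\varepsilon$. ∎

**Remark 2.** The proof uses only that the code is linear and contains the traces of all polynomials of degree at most $d$. With $1\le j\le d$ and $e=d+1-j$, Theorem 2 therefore also holds for RM codes of any fixed order $d$ and for lifted Reed-Solomon codes of degree $d$.

## V. High-Error Decoding with Long Votes

In this section we construct decoders that meet the lower bound. Their votes are weighted parity checks, so nonlinear votes give no better exponent in these cases. Let $e=Q-1-j$. We call $j\in[Q-2]$ *admissible* if at least one of the following holds:

- (A) $Q$ is prime;
- (B) $e\le Q/2$ and $e+1=hp^i$ for integers $1\le h<p$ and $i\ge0$;
- (C) $j=1$.

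In particular, $j=1$ and $j=Q-2$ are admissible for all $Q$ and $q$.

**Theorem 3.** *Let $j$ be admissible, $e=Q-1-j$ and $0<\eta<1$. If $\varepsilon$ is sufficiently small and $Q^m\ge\varepsilon^{-2e-\eta}$, then every position has a voting decoder with the following properties.*

1. ***Cost:*** *It has degree $O(\ell^{j-1})$, reads at most $Q\varepsilon^{-2e-\eta}$ symbols, and uses $\exp(O(\ell^j))$ arithmetic operations.*
2. ***Error probability:*** *It errs with probability at most $\exp(-\varepsilon^{-\eta/(2e)})$.*

*Proof.* By translating and restricting to a subspace, we may assume that the position is $0$ and that $\varepsilon^{-2e-\eta}\le n<Q\varepsilon^{-2e-\eta}$. Then $m=\Theta(\ell)$. Put $r=\varepsilon^{-\eta/(2e)}$ and $A=8qr\rho^{-2}$. Since $A^e=O(\varepsilon^{-2e-\eta/2})$, there is a constant $\alpha>0$ with
$$(1+A)^e\le n^{1-3\alpha}.\tag{10}$$

We will construct a random vector $v$ of weight at most $D=O(m^{j-1})$ such that $\langle v,f\rangle=f(0)$ for all $f\in\mathcal L$ and, uniformly over sets $S$ of at most $D$ positions,
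$$\mathbb E_v(1+A)^{|S\cap\operatorname{supp}v|}\le1+o(1).\tag{11}$$

*The decoder.* Given such a $v$, use the scores
$$P_\beta(g)=\mathbb E_v\big[\rho^{-|v|}\mathbf 1\{\langle v,g\rangle=\beta\}\big].$$
Fix $f$ and let $Y_\chi=\mathbb E_v[\rho^{-|v|}\chi(\langle v,g-f\rangle)]$. Then $qP_\beta=\sum_\chi\chi(f(0)-\beta)Y_\chi$. The trivial character contributes equally to all scores, so the decoder succeeds if $|Y_\chi-1|<\frac12$ for all $\chi\ne1$.

For $\chi\ne1$, write $Y_\chi=\mathbb E_v\prod_{x\in\operatorname{supp}v}(1+\zeta_{x,v})$, where
$$\zeta_{x,v}=\rho^{-1}\chi\big(v_x(g(x)-f(x))\big)-1$$
has mean zero and absolute value at most $2/\rho$. The operator $T_\theta$ replaces each $\zeta_{x,v}$ by $\theta\zeta_{x,v}$. For an independent copy $v'$ of $v$, (1) and (11) give
$$\|Y_\chi-1\|_r^2\le\|T_{\sqrt{2qr}}Y_\chi\|_2^2-1\le\mathbb E_{v,v'}(1+A)^{|\operatorname{supp}v\cap\operatorname{supp}v'|}-1=o(1).$$
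The error probability is thus at most $\sum_{\chi\ne1}(2\|Y_\chi-1\|_r)^r\le\exp(-r)$.

*Construction in cases (A) and (B).* Let $c$ and $f^c$ be as in Lemma 4 below. Let $\Phi(x)$ list the values at $x$ of the $O(m^j)$ reduced monomials that involve at most $j$ variables. For this map, Lemma 5 below gives $L=O(m^{j-1})$, not divisible by $p$, and a set $\mathcal X$ of $L$-tuples.

For each $t\in\mathbb F_Q^*$, draw $(x_{t,1},\dots,x_{t,L})\in\mathcal X$ uniformly and independently. Since $\sum_i\Phi(x_i)$ is constant on $\mathcal X$, so is $\sum_if^c(tx_i)$ for each $t$. Using $f^c\in\mathcal L$, we obtain
$$\sum_{t\ne0}\sum_if^c(tx_{t,i})=\sum_i\sum_{t\ne0}f^c(tx_{1,i})=-Lf(0).$$
Dividing by $-L$ and expanding $f^c$ gives a vector $v$ of weight at most $D=(Q-1)Le$.

Each $x_{t,i}$ contributes at most $e$ positions, all of them multiples of it by nonzero scalars. They can meet $S$ only if $x_{t,i}$ lies in $\mathbb F_Q^*S$, a set of size at most $QD$. Expanding the product below and using Lemma 5 and (10), we bound the left side of (11) by
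$$\mathbb E\prod_{t,i}\Big(1+(1+A)^e\,\mathbf 1\{x_{t,i}\in\mathbb F_Q^*S\}\Big)\le(1+QDn^{-\alpha})^{(Q-1)L}=1+o(1).$$

*Construction in case (C).* Here $e=Q-2$, and we iterate the line check used in [3]. Start with $f(0)$. In each of $R=\lceil1/\alpha\rceil$ rounds, replace every term $f(x)$ by $-\sum_{t\ne0}f(x+ty)$, with a fresh uniform $y\in\mathbb F_Q^m$ for each term. This gives $v$ of weight at most $D=(Q-1)^R$. Define
$$Z_0=A\mathbf 1_S,\qquad1+Z_{i+1}(x)=\mathbb E_y\prod_{t\ne0}\big(1+Z_i(x+ty)\big).$$
The left side of (11) is at most $1+Z_R(0)$.

Let $\mu_i$ be the average of $Z_i$, and let $\lambda_i=1+\max Z_i$. The product has $e+1$ factors. Each point $x+ty$ is uniform, and for uniform $x$ these points are pairwise independent. Expanding the product gives
$$\lambda_{i+1}-1\le2^Q\mu_i\lambda_i^e,\qquad\mu_{i+1}\le2^Q\big(\mu_i+\mu_i^2\lambda_i^{e-1}\big).$$
By (10) and induction over the constantly many rounds, $\mu_i=O(A/n)$, $\lambda_i=O(A)$, and $\lambda_{i+1}-1=O(n^{-3\alpha}\lambda_i)$. Hence $\lambda_R-1=O(n^{-3\alpha}+An^{-3\alpha R})=o(1)$, which proves (11).

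In all cases, the distribution of $v$ can be found and enumerated in $n^{O(D)}=\exp(O(\ell^j))$ operations. ∎

**Lemma 4.** *In cases (A) and (B), there is $c:\mathbb F_Q^*\to\mathbb F_p$ with $e$ nonzero values such that, for every $f\in\mathcal L$, the function $f^c(x)=\sum_yc(y)f(x/y)$ lies in $\mathcal L$, satisfies $f^c(0)=f(0)$, and has only monomials involving at most $j$ variables.*

*Proof.* In both cases $e+1=hp^i$ with $1\le h<p$. Take an additive subgroup $H\subset\mathbb F_Q$ of order $p^i$ and an element $\omega\notin H$. Put $\Omega=\bigcup_{0\le u<h}(H+u\omega)$ and $\Pi(z)=\prod_{y\in\Omega}(z-y)$. Let $c(y)=-\Pi'(0)/\Pi'(y)$ on $\Omega\setminus\{0\}$, and $c(y)=0$ elsewhere. These are the Lagrange weights for interpolating at $0$ from $e$ points, so
$$\sum_yc(y)=1,\qquad\sum_yc(y)y^k=0\quad(1\le k<e).\tag{12}$$
The polynomial $V(z)=\prod_{y\in H}(z-y)$ is additive and has constant derivative, and $\Pi(z)=\prod_u(V(z)-uV(\omega))$. For $y\in H+u\omega$, it follows that
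$$\Pi'(y)=V'(0)V(\omega)^{h-1}\prod_{u'\ne u}(u-u').$$
Hence $c(y)\in\mathbb F_p$. Thus $f^c\in\mathcal L$ by affine invariance, and $f^c(0)=f(0)$ by (12).

Consider a monomial $x^{\mathbf d}$ of $f$ that involves more than $j$ variables. Form the sequence in which each power $p^k$ occurs as often as the sum of the $k$-th base-$p$ digits of $d_1,\dots,d_m$. Its length exceeds $j$, and its sum is $\deg\mathbf d=\sum_k d_k$. No nonempty subsequence sums to zero modulo $Q-1$. This is the description of the monomials of $\mathcal L$ in [2], [3], obtained by expanding $\sum_tf(x+ty)=0$ with Lucas' theorem.

Savchev and Chen [19, Theorem 7] proved that a zero-sum-free sequence of length greater than $N/2$ in $\mathbb Z_N$ has the form $(s_1z,s_2z,\dots)$, where $z$ is one of its terms and the $s_k$ are positive integers with sum less than $N$. In case (B), this applies with $N=Q-1$, since $j+1=Q-e\ge Q/2$. In case (A), all terms equal $1$, and the same conclusion is immediate.

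Consequently, $\deg\mathbf d\equiv sz\pmod{Q-1}$, where $z$ is a power of $p$ and $j<s<Q-1$. Passing from $f$ to $f^c$ multiplies the monomial by
$$\sum_yc(y)y^{-\deg\mathbf d}=\Big(\sum_yc(y)y^{Q-1-s}\Big)^z,$$
which vanishes by (12). ∎

The last lemma uses the maximality argument familiar from the study of spread set systems [20].

**Lemma 5.** *For any map $\Phi:\mathbb F_Q^m\to\mathbb F_Q^k$ and any $\alpha\in(0,\frac12)$, there are $L\le\lceil k/(\alpha m)\rceil+2$ with $p\nmid L$ and a nonempty set $\mathcal X$ of $L$-tuples with the following properties. The sum $\sum_i\Phi(x_i)$ is constant on $\mathcal X$. Any $t\geq 1$ entries of a uniform element of $\mathcal X$ take prescribed values with probability at most $n^{-(1-2\alpha)t}$.*

*Proof.* Let $N(L)$ be the largest size of a fibre of $(x_1,\dots,x_L)\mapsto\sum_i\Phi(x_i)$, with $N(0)=1$. Then $n^LQ^{-k}\le N(L)\le n^L$ and $N(L)\le nN(L-1)$.

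Let $L_1$ maximize $N(L)n^{-(1-\alpha)L}$ over $0\le L\le\lceil k/(\alpha m)\rceil+2$. This quantity is at most $n^{\alpha L}$, and it is at least $n^{2\alpha}$ at the right endpoint. Thus $L_1\ge2$. Choose $L\in\{L_1-1,L_1\}$ with $p\nmid L$, and let $\mathcal X$ be a largest fibre of length $L$. The number of its elements with $t$ prescribed entries is at most
$$N(L-t)\le N(L_1)\,n^{-(1-\alpha)(L_1-L+t)}\le N(L)\,n^{\alpha-(1-\alpha)t}\le N(L)\,n^{-(1-2\alpha)t}.\qquad∎$$

We can now state the trade-off described in the introduction.

**Corollary 1.** *Let $0<b<Q-2$ be a non-integer, and put $e=Q-2-\lfloor b\rfloor$. Let $M_b(\varepsilon)$ be the least number of symbols read, over all $m$, by a voting decoder of degree at most $\ell^b$ and error probability at most $\exp(-\ell^Q)$. As $\varepsilon\to0$,*
$$\varepsilon^{-2e+o(1)}\le M_b(\varepsilon)\le\varepsilon^{-6e}.$$
*If $\lfloor b\rfloor+1$ is admissible, and in particular if $Q$ is prime, then $M_b(\varepsilon)=\varepsilon^{-2e+o(1)}$.*

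*Proof.* Theorems 2 and 3 with $j=\lfloor b\rfloor+1$ give the lower bound and the last statement.

For the general upper bound, it suffices to find $e'\in[e,3e)$ such that $Q-1-e'$ is admissible. Consecutive numbers of the form $hp^i$ with $1\le h<p$ differ by a factor of at most two, and one of them lies in $[Q/3,Q/2]$. If $e<Q/3$, let $e'+1$ be the least such number exceeding $e$, and use (B). Otherwise take $e'=Q-2$ and use (C). ∎

**Remark 3.** Two limitations should be noted.

1. Theorem 3 improves on [3] in the number of symbols read, and hence in the noise tolerated at a given length. It does not improve the running time.
2. For growing $D$, Theorem 2 rules out nonvanishing correlation and error probability below $\frac1{16}(8q)^{-2D}$, but not a small constant error probability. That question remains open, as does the exact exponent for non-admissible $j$.
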